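# Nonholonomic Source Seeking by Torque Tuning: Semi-Global Output Feedback and Low-Gain Escape

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how far the stability results for Wang's torque-tuning source seekers can be extended. The vehicle has constant speed and a lateral scalar sensor, and the field is radial. The velocity-assisted law is known to be semi-globally practically stable for every excitation gain $a$, whereas the known result for the output-feedback law is local. Let $\Delta$ bound the error of the initial torque bias, which is chosen in a fixed positive interval. For a class of convex fields with at most exponential growth, we prove that the unmodified output-feedback law is semi-globally practically stable whenever $a\ge C\Delta$. This order is optimal if the washout filter is slow and the shaping function grows fast enough, as in Wang's simulations. In that case, if $a\le c\Delta$ and the initial bias is too large by $\Delta$, some field in the class drives a distant vehicle away from the source, and the excursion grows without bound as the time scales are separated. Under analogous conditions, an arbitrarily small gyroscope offset makes the velocity-assisted loop diverge for a suitable convex field and small gain. The lower bounds concern these two laws only.

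**Keywords:** Source seeking; Averaging; Nonholonomic vehicles; Practical stability; Lower bounds

## 1. Introduction

A source-seeking vehicle must find the extremum of a spatial signal from the values it measures along its own path. Extremum seeking [1] provides feedback laws for this task that need neither the position of the vehicle nor the gradient of the signal. Since the source may be far away, the region of attraction of such a law is of primary interest. Here we study this region for a constant-speed vehicle steered by a yaw torque.

For kinematic unicycles, source seekers have been obtained by tuning the forward velocity [2] or the angular velocity [3], and by sliding-mode steering [4]. A recent design that excites both velocities is semi-global when reverse motion is allowed [5]. When the inputs are forces or torques, the main tool is symmetric-product averaging [6, 7]. With it, Suttner and Krstić [8] proved local stability of a circular motion for a torque-controlled unicycle with a forward sensor.

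Our starting point is the paper of Wang [9], in which the sensor is lateral and the torque is a fast excitation plus a tuned bias. Tuning the bias from the scalar measurement gives local practical stability. Tuning it from velocity measurements gives semi-global practical stability. The difference is presented in [9] as a tradeoff between sensing and the guaranteed stability region, although a simulation of the first law converges from far away. General semi-global theorems for extremum seeking [10, 11] do not close this gap, because they assume that the plant is globally asymptotically stable for each frozen value of the tuned parameter. That property is the open point here, and we show that it depends on the gain.

The paper makes three contributions.

1. **An upper bound.** The unmodified output-feedback law is semi-global at large gain in every field of [9] whose slope stays away from zero at infinity. On a class of convex fields, a gain proportional to the initial bias error suffices (Theorem 1).
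2. **An escape example.** For a slow washout filter and a fast-growing shaping function, we construct convex fields in which this law repels the vehicle at small gain. The same construction makes the velocity-assisted law diverge under a small measurement offset (Theorem 2).
3. **The optimal order.** Under these conditions on the filter and shaping function, the two bounds match up to constants (Theorem 3). The gain determines a yaw-rate ripple that persists at every excitation frequency. For these laws, the cost of omitting the velocity measurements is therefore a ripple proportional to the bias uncertainty.

We know of no earlier nonlocal result, positive or negative, for this output-feedback law. The averaged model, its local stability, and the function $V_0$ below come from [9]. The passage from the frozen system to the closed loop follows the pattern of [10, 11]. The picture behind the example, a circular path whose drift direction is set by a phase lag, appears in the chemotaxis model of Friedrich and Jülicher [12].

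Section 2 gives the stability notion and two averaging results. Section 3 states the problem, and Section 4 proves the bounds. Section 5 evaluates the conditions for the parameters of [9], and Section 6 concludes.

## 2. Practical Stability

The output-feedback loop will have a state $(\tilde\xi,\mu)\in\mathbb R^4\times\mathbb R$, a target $(\xi^\star,\mu^\star)$, and three small positive parameters $\delta,\Omega,\varepsilon$. Write $E:=|\tilde\xi-\xi^\star|+|\mu-\mu^\star|$.

**Definition 1.** Let $\mathcal M$ be a compact interval containing $\mu^\star$. The loop is *semi-globally practically stable on $\mathcal M$* if, for each compact $\mathcal C\subset\mathbb R^4$, there are $B,\alpha>0$ with the following property. For every $\eta>0$ and every sufficiently small $\delta$, there are $\Omega_0,\varepsilon_0>0$ such that

$$E(t)\le Be^{-\alpha\Omega(t-t_0)}E(t_0)+\eta,\qquad t\ge t_0, \tag{1}$$

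whenever $\Omega\le\Omega_0$, $\varepsilon\le\varepsilon_0$, and the solution lies in $\mathcal C\times\mathcal M$ at time $t_0\geq 0$.

Estimate (1) implies practical stability, boundedness, and attraction in the sense of [13], with attraction measured in the slow time $\Omega t$. Our negative results violate boundedness, so they do not depend on the exponential form of (1).

The first lemma combines periodic averaging [14, Chapter 2] with Gronwall's inequality. The second is a scalar case of [15, Theorem 1].

**Lemma 1.** *Let $F(\sigma,Z)$ and $\partial F/\partial Z$ be continuous and periodic in $\sigma$, and let $\bar F$ be the mean of $F$. Consider a family of solutions of $\dot Z=\bar F(Z)$ on intervals of a fixed length. Suppose that $F$ and $\partial F/\partial Z$ are uniformly bounded within a fixed distance of these solutions. Then the solutions of $\dot Z=F(t/\varepsilon,Z)+f(t)$ with the same initial data converge to them as $\varepsilon+\sup|f|\to0$, uniformly over the family and the initial time.*

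**Lemma 2.** *Let $P\in C^2(\mathbb R)$. Let $u_1,u_2$ be bounded, piecewise continuous, zero-mean, and $T_u$-periodic, with $T_u^{-1}\int_0^{T_u}u_2(\sigma)\int_0^\sigma u_1(\sigma')\,d\sigma' d\sigma=1/2$. As $\delta\to0$, the solutions of*

$$\frac{d\mu}{d\sigma}=\frac b{\sqrt\delta}\Big[u_1\Big(\frac\sigma\delta\Big)\sin P(\mu)+u_2\Big(\frac\sigma\delta\Big)\cos P(\mu)\Big] \tag{2}$$

*converge to those of $d\bar\mu/d\sigma=-b^2P'(\bar\mu)/2$ on intervals of a fixed length. The convergence is uniform in the initial time and over initial values whose limiting solutions are uniformly bounded.*

## 3. Problem Statement

Let $(x,y)$ be the position of the vehicle center relative to the source, expressed in the body frame. With yaw rate $\omega$ and torque $\tau$, the model of [9] is

$$\dot x=v+\omega y,\qquad \dot y=-\omega x,\qquad J\dot\omega=-d\omega+\tau, \tag{3}$$

where $v,J,d>0$ are constants. A sensor at lateral offset $\rho>0$ measures $\psi(s)$, where $s:=x^2+(y+\rho)^2$.

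**Assumption 1.** The profile $\psi\in C^2([0,\infty))$ satisfies $\psi'>0$, and $\psi(s)\to\infty$ as $s\to\infty$.

The sensor is at distance $D:=\sqrt s$ from the source and has signed speed $r:=v-\rho\omega$. Thus $\dot x=r+\omega(y+\rho)$, $\dot s=2xr$, and $|\dot D|\le|r|$. The torque that keeps the sensor at rest is the unknown $\mu^\star:=dv/\rho$. It lies in the interior of a known interval $\mathcal I=[\mu_{\min},\mu_{\max}]\subset(0,\infty)$.

Both laws of [9] use the washout output $q:=\psi(s)-z$, where $\dot z=\lambda q$ and $\lambda>0$. They also use a shaping function $H\in C^2(\mathbb R)$ with

$$\Gamma:=HH'>0,\qquad \Gamma'>0. \tag{4}$$

The torque is

$$\tau=\mu+\frac a\varepsilon\,w\Big(\frac t\varepsilon\Big)H(q). \tag{5}$$

Here $a>0$, and $w$ is bounded, piecewise continuous, periodic, and zero-mean. Its zero-mean antiderivative $W$ has mean square $1/2$. With $b,k>0$ and $u_1,u_2$ as in Lemma 2, the output-feedback and velocity-assisted bias updates are, respectively,

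$$\dot\mu=\frac{b\Omega}{\sqrt\delta}\Big[u_1\Big(\frac{\Omega t}\delta\Big)\sin\psi(s)+u_2\Big(\frac{\Omega t}\delta\Big)\cos\psi(s)\Big], \tag{6}$$

$$\dot\mu=kr. \tag{7}$$

Put $\gamma:=d/J$ and $\kappa:=a^2\rho^2/J^2$. As in [9], stability refers to the variables $\tilde\xi:=(x,y,\tilde r,q)$, where

$$\tilde r:=r+\sqrt\kappa\,W(t/\varepsilon)H(q). \tag{8}$$

The target is $\xi^\star=(0,-\rho,0,0)$. Since

$$\dot{\tilde r}=-\gamma r-\frac\rho J(\mu-\mu^\star)+\sqrt\kappa\,WH'(q)\dot q,\qquad \dot q=-\lambda q+2\psi'(s)xr,$$

the loop has the form required by Lemma 1.

For a frozen bias $\mu_0>0$, define

$$\omega_0:=\frac{\mu_0}d,\qquad R:=\frac v{\omega_0},\qquad r_0:=v-\rho\omega_0=-\frac\rho d(\mu_0-\mu^\star). \tag{9}$$

Averaging and dropping the tilde gives the *fixed-bias system*

$$\begin{aligned}\dot x&=v+\omega y,&\dot r&=-\gamma(r-r_0)-Kx,\\ \dot y&=-\omega x,&\dot q&=-\lambda q+2\psi'(s)xr,\end{aligned} \tag{10}$$

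where $\omega=(v-r)/\rho$ and $K:=\kappa\Gamma(q)\psi'(s)>0$. Its equilibrium $\xi_*(\mu_0)=(0,-R,r_0,0)$ has a Hurwitz linearization [9, Proposition 1]. The computation given there is valid for every $\mu_0>0$.

To compare upper and lower bounds we fix a class of fields. Let $g(D):=D\psi'(D^2)$, which is half the slope of the field.

**Definition 2.** For $L\ge1$, the class $\mathcal F_L$ consists of the profiles satisfying Assumption 1 for which $g$ is nondecreasing (the field is convex) and

$$L^{-1}\le\psi'(0)\le L,\qquad (1+\sqrt s)\,|\psi''(s)|\le L\psi'(s). \tag{11}$$

Every $\mathcal F_L$ contains the profile $\psi(s)=s$ simulated in [9], as well as

$$\psi_\ell(s):=2\ell\big(\sqrt{\ell^2+s}-\ell\big),\qquad \ell\ge1. \tag{12}$$

For $\Delta>0$, let $\mathcal M_\Delta:=\{\mu\in\mathcal I:|\mu-\mu^\star|\le\Delta\}$. We ask how large $a$ must be for the law (5)–(6) to be semi-globally practically stable on $\mathcal M_\Delta$ for all $\psi\in\mathcal F_L$. For the law (5), (7), every $a>0$ gives semi-global practical stability [9, Theorem 2].

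## 4. Gain Bounds and Main Results

We first prove that a sufficiently large gain makes (10) globally asymptotically stable. We then construct escaping solutions at small gain.

### 4.1. Semi-Global Output Feedback

In this subsection $\mu_0\in\mathcal I_0:=[\mu_{\min}/2,\,2\mu_{\max}]$. We write $f_1\lesssim f_2$ for $f_1\le Cf_2$, and $f_1\asymp f_2$ if both directions hold. The constants depend on $J,d,v,\rho,\lambda,H,\mathcal I$, and on the field only where stated. They never depend on $\kappa$, $\mu_0$, or the solution.

#### 4.1.1. Two Lyapunov Identities

The first function is that of [9, Proposition 3], without its bias term and multiplied by two:

$$V_0:=r^2+\kappa\Gamma(0)\big(\psi(s)-\psi(0)\big)+\kappa\int_0^q\big(\Gamma(q')-\Gamma(0)\big)\,dq'.$$

It is nonnegative and proper. Along (10),

$$\dot V_0=-2\gamma r(r-r_0)-\kappa\lambda\,\Pi(q),\qquad \Pi(q):=q\big(\Gamma(q)-\Gamma(0)\big)\gtrsim\min\{q^2,1\}. \tag{13}$$

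Hence $\dot V_0\le\gamma r_0^2/2$, and solutions exist for all $t\ge0$. When $r_0\ne0$, however, $V_0$ can increase.

For the second function, let $A:=\sqrt{x^2+(y+R)^2}$ be the distance from the source to the center of the nominal turning circle. Since $\dot x=\omega(y+R)+(R/\rho)(r-r_0)$,

$$\frac d{dt}A^2=\frac{2R}\rho\,x(r-r_0),\qquad |A-D|\le|R-\rho|=\frac{|r_0|}{\omega_0}. \tag{14}$$

Consequently,

$$V_1:=\frac{(r-r_0)^2}K+\frac\rho RA^2\quad\text{satisfies}\quad\dot V_1=-\frac{(r-r_0)^2}K\Big(2\gamma+\frac{\dot K}K\Big), \tag{15}$$

where

$$\frac{\dot K}K=\frac{\Gamma'(q)}{\Gamma(q)}\,\dot q+2\frac{\psi''(s)}{\psi'(s)}\,xr. \tag{16}$$

**Lemma 3.** *A bounded solution of (10) with $|\dot K|\le\gamma K$ for all large $t$ converges to $\xi_*(\mu_0)$.*

*Proof.* By (15) and the invariance principle, $r=r_0$ on the limit set. Invariance then gives $x=0$ and $y=-R$. On this compact invariant set $\dot q=-\lambda q$, so $q=0$. ∎

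#### 4.1.2. Localization via the Energy Balance

Because $V_0$ is bounded below, it must at some time almost stop decreasing. The next lemma locates the state at such a time, and $V_1$ takes over from there.

Let $\bar m:=\max\{1,\max_{\mathcal I_0}|r_0|\}$. For any $m>0$ with $|r_0|\le m\le\bar m$, put $\beta:=m/\sqrt\kappa$.

**Lemma 4.** *Suppose that Assumption 1 holds. There are constants $\beta_1\in(0,1]$ and $0<R_1<R_2$ with the following property. If $\beta\le\beta_1$, then each solution of (10) admits numbers $t_*,X,D_*\ge0$ and $R_*\in[R_1,R_2]$ such that, at time $t_*$,*

$$|r|\lesssim m,\qquad |q|\lesssim\beta,\qquad |x|+|y+R_*|\lesssim X,\qquad |D-D_*|\lesssim m. \tag{17}$$

*Moreover, with $K_*:=\kappa\psi'(D_*^2)$,*

$$D_*\lesssim m+X,\qquad X^2\lesssim\frac{m(m+X)}{K_*}+\beta^2m^2. \tag{18}$$

*None of the constants depends on $\psi$ or $m$.*

*Proof.* **Step 1: a time window.** Let $\underline\omega:=\mu_{\min}/(2d)$, and fix $\vartheta\in(0,1]$ with $\sqrt\vartheta\,\bar m\le\rho\underline\omega/4$. Since $V_0\ge0$, there is a first integer $j\ge0$ with $V_0(j)-V_0(j+1)\le2\gamma\vartheta m^2$. All integrals and norms below are over $I:=[j,j+1]$. By (13),

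$$\int r(r-r_0)+\frac{\kappa\lambda}{2\gamma}\int\Pi(q)\le\vartheta m^2. \tag{19}$$

As $r(r-r_0)\ge(r^2-m^2)/2$, it follows that

$$\|r\|_2\lesssim m,\qquad \|\omega\|_2\lesssim1,\qquad \int\Pi(q)\lesssim\beta^2.$$

By Jensen's inequality, $\bar r:=\int r$ satisfies $\bar r(\bar r-r_0)\le\vartheta m^2$. Hence $\bar r\le\max\{0,r_0\}+\sqrt\vartheta\,m$, which gives $\int\omega\ge3\underline\omega/4$.

Let $\zeta(t):=\min\{1,\operatorname{dist}(t,\partial I)/h\}$, where the constant $h\le1/4$ is small enough that $\sqrt{2h}\,\|\omega\|_2\le\underline\omega/4$. Then $\underline\omega/2\le\int\zeta^2\omega\lesssim1$. Define

$$X:=\|\zeta x\|_2,\qquad R_*:=\frac{v\int\zeta^2}{\int\zeta^2\omega}=\rho+\frac{\int\zeta^2r}{\int\zeta^2\omega}.$$

Thus $R_*$ lies in a fixed interval $[R_1,R_2]\subset(0,\infty)$, and $|R_*-\rho|\lesssim m$. Let $D_*$ be the value of $D$ at a point of $I$ where $\psi'(s)$ is smallest.

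**Step 2: the time $t_*$.** On the middle half of $I$ we have $\zeta=1$. By Markov's inequality, that half contains a time $t_*$ at which $r^2\le8\|r\|_2^2$, $x^2\le8X^2$, and $\Pi(q)\le8\int\Pi(q)$. For small $\beta_1$, the last inequality gives $|q(t_*)|\lesssim\beta$.

For $t\in I$, the cutoff is at least $\zeta(t)$ between $t$ and $t_*$. Therefore

$$\zeta(t)\,|y(t)-y(t_*)|\le\int|\omega|\,\zeta|x|\lesssim X.$$

Multiplying $\dot x=v+\omega y$ by $\zeta^2$ and integrating gives

$$\big(y(t_*)+R_*\big)\int\zeta^2\omega=-2\int\zeta\dot\zeta x-\int\zeta^2\omega\,\big(y-y(t_*)\big).$$

Hence $|y(t_*)+R_*|\lesssim X$, and so $D(t_*)\lesssim m+X$. Since $|\dot D|\le|r|$, the variation of $D$ on $I$ is $\lesssim m$. This proves (17) and shows that $D\lesssim m+X$ throughout $I$.

**Step 3: the bound on $X$.** From $\dot x=r+\omega(y+\rho)$ we get $\|\dot x\|_2\lesssim m+X$. Multiply the $r$-equation by $\zeta^2x$ and integrate by parts:

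$$\int\zeta^2Kx^2=\int(r-r_0)\big(\zeta^2\dot x+2\zeta\dot\zeta x-\gamma\zeta^2x\big)\lesssim m(m+X).$$

Where $|q|\le1$, we have $K\ge\Gamma(-1)K_*$. The rest of $I$ has measure $\lesssim\beta^2$, and there $|x|\le D\lesssim m+X$. Thus

$$X^2\lesssim\frac{m(m+X)}{K_*}+\beta^2(m+X)^2.$$

For small $\beta_1$, the term in $\beta^2X^2$ is absorbed by the left side. This proves (18). ∎

#### 4.1.3. Global Stability at Fixed Bias

**Proposition 1.** *The equilibrium of (10) is globally asymptotically stable in each of the following cases, where $\kappa_1,\beta_0>0$ do not depend on $\mu_0\in\mathcal I_0$.*

*(i) Assumption 1 holds, $\liminf_{D\to\infty}g(D)>0$, and $\kappa\ge\kappa_1(\psi)$.*

*(ii) $\psi\in\mathcal F_L$ and $|r_0|\le\beta_0(L)\sqrt\kappa$.*

*Proof.* Constants may depend on $\psi$ in (i) and on $L$ in (ii). For $\psi\in\mathcal F_L$, the function $D\mapsto\log\psi'(D^2)$ is $2L$-Lipschitz by (11). Treating $D\le1$ and $D\ge1$ separately, and using the monotonicity of $g$, we obtain

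$$\frac1{1+D}\lesssim\psi'(D^2)\lesssim1+g(D). \tag{20}$$

The left inequality also holds in case (i). The proof of (i) uses only this inequality and bounds on $\psi',\psi''$ on a fixed compact set. Hence one value of $\kappa_1$ will serve for all of $\mathcal F_L$.

**Case (i).** Apply Lemma 4 with $m=\bar m$ and $\kappa$ large. By (18) and (20), $K_*\gtrsim\kappa/(1+X)$, so $X^2\lesssim(1+X)^2/\kappa$. Thus $X\lesssim\kappa^{-1/2}$, and at time $t_*$,

$$|r|\lesssim1,\qquad |x|+|q|+|y+R_*|\lesssim\kappa^{-1/2}.$$

Enlarge $[R_1,R_2]$ so that it contains $R$ for every $\mu_0\in\mathcal I_0$. Consider the conditions

$$\frac{R_1}2\le-y\le2R_2,\qquad \max\{|x|,|q|,\omega^2|x|\}\le1,\qquad \max\Big\{\Big|\frac{\dot K}K\Big|,\Big|\frac{\dot y}y\Big|\Big\}\le\frac\gamma4. \tag{21}$$

For large $\kappa$ they hold strictly at $t_*$. We show that they hold strictly on any interval $[t_*,t_1]$ on which they hold.

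Differentiating $\dot x=v+\omega y$ and using $\dot\omega=-\gamma(\omega-\omega_0)+Kx/\rho$ gives the exact equation

$$\ddot x+\gamma\dot x+Nx=f,\qquad N:=-\frac{Ky}\rho,\qquad f:=\gamma(v+\omega_0y)-\omega^2x.$$

Under (21), we have $N\asymp K\asymp\kappa$, $|\dot N|\le\gamma N/2$, and $|f|\lesssim1$. The function

$$V_2:=\tfrac12\dot x^2+\tfrac12(\dot x+\gamma x)^2+Nx^2\asymp\dot x^2+\kappa x^2$$

therefore satisfies, for constants $c_1,C_1>0$,

$$\dot V_2=-\gamma\dot x^2-(\gamma N-\dot N)x^2+(2\dot x+\gamma x)f\le-c_1V_2+C_1.$$

Since $V_2(t_*)\lesssim1$, we get $|\dot x|\lesssim1$ and $|x|\lesssim\kappa^{-1/2}$ on $[t_*,t_1]$. Then $|\omega|=|\dot x-v|/|y|\lesssim1$ and $|r|\lesssim1$. By (10) and (16), each of $|q|$, $|\dot q|$, $|\dot y|$, and $|\dot K/K|$ is $\lesssim\kappa^{-1/2}$.

It remains to control $y$. By (15), $V_1$ is nonincreasing, and the preceding bounds give $V_1=(\rho/R)(y+R)^2+O(1/\kappa)$. Hence

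$$|y(t)+R|\le|y(t')+R|+O(\kappa^{-1/2}),\qquad t_*\le t'\le t\le t_1.$$

Take $t'$ to be a zero of $y+R$ in $[t_*,t]$ if there is one, and $t'=t_*$ otherwise. In both cases $-y(t)$ is within $O(\kappa^{-1/2})$ of the segment joining $R_*$ and $R$.

For large $\kappa$, all inequalities in (21) are thus strict on $[t_*,t_1]$. By continuity they hold for all $t\ge t_*$. The solution is bounded, and Lemma 3 applies.

**Case (ii).** By (i), we may assume $\kappa\le\kappa_1$, so that $\kappa\lesssim1$. Apply Lemma 4 with $\beta=\beta_0$ small and $m=\beta\sqrt\kappa$. Note that $m\lesssim\beta\lesssim m/\kappa$. We claim that

$$g(D_*)\lesssim m/\kappa. \tag{22}$$

If $X\le m$, then $D_*\lesssim m\lesssim 1$, and so $g(D_*)\lesssim m\lesssim m/\kappa$. If $X>m$, then (18) gives $D_*\lesssim X$ and, for small $\beta$, $K_*X\lesssim m$. Hence $\kappa g(D_*)=K_*D_*\lesssim m$, which proves the claim.

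Let $[t_*,t_1]$ be an interval, possibly a single point, on which $|q|\le1$ and $V_1$ is nonincreasing. By (14), (17), and (20), on this interval

$$A(t)^2\le\frac R\rho V_1(t_*)\le A(t_*)^2+O(\beta^2)\big(1+A(t_*)\big).$$

Thus $A(t)\le A(t_*)+O(\beta)$, and $D(t)\le D_*+O(\beta)$. The monotonicity of $g$, the Lipschitz bound on $\log\psi'(D^2)$, and (20), (22) now give

$$g(D(t))\lesssim(D_*+\beta)\psi'(D_*^2)\lesssim g(D_*)+\beta\lesssim m/\kappa.$$

It follows that $|Kx|\le\kappa\Gamma(1)g(D)\lesssim m$, and the $r$-equation yields $|r|\lesssim m$. Then $|\psi'(s)xr|\lesssim m^2/\kappa=\beta^2$, and the $q$-equation yields $|q|+|\dot q|\lesssim\beta$. Finally, (11) and (16) give $|\dot K/K|\lesssim\beta$.

For small $\beta_0$, we conclude that $|q|\le1/2$ and $|\dot K|\le\gamma K/2$ on $[t_*,t_1]$. By (15), the interval can always be prolonged. The bounds therefore hold for all $t\ge t_*$, and Lemma 3 applies.

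In both cases every solution converges to the equilibrium, which is stable because its linearization is Hurwitz. ∎

#### 4.1.4. Stability Analysis

**Proposition 2.** *Suppose that Assumption 1 holds. Let $\mathcal M,\mathcal M'\subset(0,\infty)$ be compact intervals with $\mu^\star\in\mathcal M\subset\operatorname{Int}\mathcal M'$. If (10) is globally asymptotically stable for every $\mu_0\in\mathcal M'$, then the law (5)–(6) is semi-globally practically stable on $\mathcal M$.*

*Proof.* Constants in this proof may depend on $a$, $b$, $\psi$, the excitation signals, and the initial set $\mathcal C$. Put $E_1(t):=|\tilde\xi(t)-\xi_*(\mu(t))|$, and let $E_0\ge1$ bound $E_1$ on $\mathcal C\times\mathcal M$.

The Hurwitz linearization of (10) depends continuously on $\mu_0$. By attraction and compactness, there are $M\ge1$ and $\alpha_1>0$ such that solutions of (10) satisfy

$$|\xi(t)-\xi_*(\mu_0)|\le Me^{-\alpha_1t}|\xi(0)-\xi_*(\mu_0)|$$

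whenever $\mu_0\in\mathcal M'$ and $|\xi(0)-\xi_*(\mu_0)|\le E_0$. Choose $T_1$ with $Me^{-\alpha_1T_1}\le1/2$, and let $\eta_1\le1/2$.

Since $|\dot\mu|=O(\Omega/\sqrt\delta)$, Lemma 1 shows that, for small $\varepsilon$ and $\Omega/\sqrt\delta$,

$$E_1(t+t')\le Me^{-\alpha_1t'}E_1(t)+\eta_1,\qquad 0\le t'\le T_1,$$

provided that $E_1(t)\le E_0$ and $\mu(t)\in\mathcal M'$. By iteration, as long as $\mu$ remains in $\mathcal M'$,

$$E_1(t)\le2M\,2^{-(t-t_0)/T_1}E_1(t_0)+(2M+1)\eta_1. \tag{23}$$

The measurement at $\xi_*(\mu)$ is $P(\mu):=\psi\big(\rho^2(1-\mu^\star/\mu)^2\big)$. Extend $P$ from $\mathcal M'$ to a $C^2$ function on $\mathbb R$. On $\mathcal M'$, the derivative $P'(\mu)$ equals $\mu-\mu^\star$ times a positive continuous function. The gradient flow of Lemma 2 therefore moves monotonically toward $\mu^\star$, and it halves the distance within some slow time $T_2$.

In the slow time $\sigma=\Omega t$, equation (6) differs from (2) by $O(\delta^{-1/2}E_1)$. By (23), the integral of this difference over a slow interval of length $T_2$ is $O(\delta^{-1/2}(\Omega+\eta_1))$.

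Let $\eta_2>0$ be so small that the closed $3\eta_2$-neighborhood of $\mathcal M$ lies in $\operatorname{Int}\mathcal M'$. First choose $\delta$ by Lemma 2. Then choose $\eta_1$, and finally $\Omega$ and $\varepsilon$, using Gronwall's inequality. These choices ensure that, on each slow interval of length $T_2$, the bias stays within $\eta_2$ of the gradient flow with the same initial value.

By induction, $\mu$ is within $2\eta_2$ of $\mathcal M$ at the ends of these intervals and within $3\eta_2$ in between. Thus it never leaves $\mathcal M'$, and

$$|\mu(t)-\mu^\star|\le2\cdot2^{-\Omega(t-t_0)/T_2}|\mu(t_0)-\mu^\star|+3\eta_2.$$

Since $\xi_*$ is Lipschitz on $\mathcal M'$, this estimate and (23) give (1). ∎

Apply Propositions 1 and 2 with $\mathcal M'=\mathcal I_0$ in case (i), and with $\mathcal M'=\{\mu\in\mathcal I_0:|\mu-\mu^\star|\le2\Delta\}$ in case (ii). This gives the first main result, with $C=2/(\gamma\beta_0)$.

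**Theorem 1.** *Let $\lambda,b>0$, and let $H$ satisfy (4).*

*(i) If Assumption 1 holds and $\liminf_{D\to\infty}g(D)>0$, then the law (5)–(6) is semi-globally practically stable on $\mathcal I$ for all sufficiently large $a$.*

*(ii) For every $L\ge1$ there is $C>0$ such that the law is semi-globally practically stable on $\mathcal M_\Delta$ whenever $\psi\in\mathcal F_L$, $\Delta>0$, and $a\ge C\Delta$.*

**Remark 1.** In Theorem 1, one gain serves all compact sets of initial states. If the gain may depend on the set, Assumption 1 alone suffices. Indeed, the choice of $j$ in Lemma 4 gives $V_0\le V_0(0)+\gamma m^2/2$ on $[0,j+1]$. Dividing by $\kappa\ge1$ bounds $D_*$ in terms of the initial set. Hence $K_*\gtrsim\kappa$, which replaces (20) in case (i). The proof of Proposition 2 uses attraction only from the bounded set $|\xi-\xi_*|\le E_0$. Thus (1) holds on any prescribed $\mathcal C\times\mathcal I$ for large $a$.

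### 4.2. Escape at Low Gain

We treat two loops together. The first is the output-feedback loop with initial bias $\mu_0$, for which we set $k_1:=0$. The second is the velocity-assisted loop with a constant measurement error,

$$\dot\mu=k(r-r_0), \tag{24}$$

for which we set $k_1:=k\rho/J$ and define $\mu_0,\omega_0,R$ from $r_0$ by (9). Equation (24) results from a gyroscope offset of $r_0/\rho$.

**Assumption 2.** For some $\mu_1\in\mathcal I$, the rate $\omega_1:=\mu_1/d$ satisfies

$$\omega_1^2>\gamma\lambda+k_1,\qquad \limsup_{q\to\infty}\frac{H(q)^2}{q^{\,n(\omega_1)}}=\infty,\qquad\text{where}\quad n(\omega):=1+\frac{\gamma(\omega^2+\lambda^2)}{\lambda(\omega^2-\gamma\lambda-k_1)}. \tag{25}$$

The growth condition holds for every exponential $H$. Below, $\mu_0\in[\mu_1,\mu_{\max}]$ and $\mu_0\ne\mu^\star$.

#### 4.2.1. Far-Field Drift

Let $\Lambda:=\sqrt{\lambda^2+\omega_0^2}$. For a number $Q>0$ to be chosen, take the field (12) and the small parameter $\nu$ given by

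$$\ell:=\frac{Q\Lambda}{2|r_0|},\qquad \nu:=\frac{\kappa\ell}{|r_0|}=\frac{Q\Lambda\gamma^2}2\cdot\frac{a^2}{(\mu_0-\mu^\star)^2}. \tag{26}$$

With $\pm$ denoting the sign of $r_0$, introduce coordinates by

$$x=\pm A\sin\phi,\quad y+R=\pm A\cos\phi,\quad r=r_0(1+\nu p_1),\quad \frac\rho J(\mu-\mu_0)=\nu r_0p_2.$$

By (10), (14), and (24), the averaged dynamics become

$$\begin{aligned}
\dot A&=\nu|r_0|\frac R\rho\,p_1\sin\phi,\\
\dot\phi&=\omega_0-\frac{\nu r_0}\rho\,p_1+\frac{\nu|r_0|R}{\rho A}\,p_1\cos\phi,\\
\dot q&=-\lambda q+Q\Lambda\chi\,(1+\nu p_1)\sin\phi,\\
\dot p_1&=-\gamma p_1-p_2-\chi\,\Gamma(q)\sin\phi,\qquad \dot p_2=k_1p_1,
\end{aligned} \tag{27}$$

where $\chi:=A/\sqrt{\ell^2+s}$. Since $s=A^2\pm2(\rho-R)A\cos\phi+(\rho-R)^2$, the factor $\chi$ is smooth in $(1/A,\phi)$ and equals $1$ at $1/A=0$.

Write $Y:=(q,p_1,p_2)$. When $k_1=0$ the bias is frozen at $\mu_0$, so we set $p_2=0$ and omit it from $Y$.

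First take $\nu=0$ and $1/A=0$. Then $\dot\phi=\omega_0$, and $Y$ obeys a cascade of stable filters. It converges exponentially to a periodic function of $\phi$, on which

$$q=Q\sin\varphi,\qquad \varphi:=\phi-\arctan(\omega_0/\lambda).$$

The direction of the drift is the sign of $\Theta:=\langle p_1\sin\phi\rangle$, where brackets denote the mean over this periodic solution. Define

$$M_s(Q):=\langle\Gamma(Q\sin\varphi)\sin^2\varphi\rangle,\qquad M_c(Q):=\langle\Gamma(Q\sin\varphi)\cos^2\varphi\rangle.$$

**Lemma 5.** *With $\hat\omega:=\omega_0-k_1/\omega_0$,*

$$\Theta=\frac{\lambda(\omega_0^2-\gamma\lambda-k_1)M_s-\big((\gamma+\lambda)\omega_0^2-\lambda k_1\big)M_c}{\Lambda^2(\gamma^2+\hat\omega^2)}. \tag{28}$$

*Under Assumption 2, there are arbitrarily large $Q$ for which $\Theta$ has a positive lower bound $\Theta_0$ on $\mu_0\in[\mu_1,\mu_{\max}]$.*

*Proof.* At frequency $\omega_0$, the transfer function from $\Gamma(q)\sin\phi$ to $-p_1$ equals $1/(\gamma+i\hat\omega)$. Only the first harmonic contributes to $\Theta$, so

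$$\Theta=-\frac{\langle\Gamma(q)\sin\phi\,(\gamma\sin\phi+\hat\omega\cos\phi)\rangle}{\gamma^2+\hat\omega^2}.$$

Substitute $\Lambda\sin\phi=\lambda\sin\varphi+\omega_0\cos\varphi$ and $\Lambda\cos\phi=\lambda\cos\varphi-\omega_0\sin\varphi$. The mixed mean $\langle\Gamma(Q\sin\varphi)\sin\varphi\cos\varphi\rangle$ vanishes, which gives (28).

For $\omega_0\ge\omega_1$, formula (28) shows that $\Theta>0$ exactly when $M_s>n(\omega_0)M_c$. The function $n$ is decreasing, and $\Theta$ is continuous in $\omega_0$. It therefore suffices to find arbitrarily large $Q$ with $M_s>n_1M_c$, where $n_1:=n(\omega_1)$.

Let $G:=H^2/2$, so that $G'=\Gamma$. Integration by parts gives $QM_c=\langle G(Q\sin\varphi)\sin\varphi\rangle$, and hence $(QM_c)'=M_s$. If $M_s\le n_1M_c$ for all large $Q$, then $QM_c=O(Q^{n_1})$. Since $\Gamma$ is positive and increasing, $M_c(Q)$ is at least a constant times $\Gamma(Q/2)$. Thus $\Gamma(q)=O(q^{n_1-1})$ and $H(q)^2=O(q^{n_1})$, contradicting (25). ∎

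Fix such a $Q$, large enough that $\ell\ge1$ for all $\mu_0$ under consideration. The field $\psi_\ell$ then belongs to every $\mathcal F_L$ and does not depend on $a$.

#### 4.2.2. Instability Analysis

**Proposition 3.** *Suppose that Assumption 2 holds. There are $B,T,\nu_0>0$, independent of $\mu_0$, such that for each $\mu_0$ and $\nu\in(0,\nu_0]$ there is $A_0$ with the following property. Every solution of (27) with $|Y(0)|\le B$ and $A(0)\ge A_0$ satisfies*

$$|Y(T)|\le B-1,\qquad A(T)-A(0)\ge\nu|r_0|\frac R\rho\cdot\frac{\Theta_0T}4. \tag{29}$$

*If $k_1=0$, then for each bounded set of values $Y(0)$ there is also a time $T'$ such that $|Y(T')|\le B-1$ whenever $A(0)$ is sufficiently large.*

*Proof.* We first find an absorbing ball for the case $k_1=0$, $1/A=0$, and $0<\nu\le1$. By (26), (27), and the convexity of $G$,

$$\frac d{dt}\big(r^2+\kappa G(q)\big)=-2\gamma r(r-r_0)-\kappa\lambda q\Gamma(q)\le-\gamma r^2-\lambda\kappa G(q)+\gamma r_0^2+\lambda\kappa G(0).$$

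Here $G\geq 0$ and $\kappa=2\nu r_0^2/(Q\Lambda)$. Hence $|1+\nu p_1|=|r/r_0|$ is ultimately bounded by a constant independent of $\mu_0$ and $\nu$. By (27), the same is true of $q$, and then of $p_1$. These bounds are reached uniformly from bounded sets.

Choose $B$ so large that the ball $|Y|\le B-4$ contains all the periodic solutions of Section 4.2.1 and, if $k_1=0$, this absorbing ball.

At $1/A=0$, the $(\phi,Y)$ equations depend continuously on $\nu$ and on $\mu_0\in[\mu_1,\mu_{\max}]$, including $\mu_0=\mu^\star$. For $\nu=0$, convergence to the periodic solution is uniform in $\mu_0$ and in $|Y(0)|\le B$. We can therefore fix $T$ such that

$$|Y(T)|\le B-3,\qquad \frac1T\int_0^Tp_1\sin\phi\,dt\ge\frac34\Theta_0.$$

By continuous dependence and compactness, there is $\nu_0\in(0,1]$, independent of $\mu_0$, such that these inequalities hold with $B-2$ and $\Theta_0/2$ for $\nu\le\nu_0$ and $1/A=0$.

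Now fix $\mu_0$ and $\nu$. While $Y$ is bounded, so is $\dot A$. Hence $1/A$ is uniformly small on $[0,T]$ when $A(0)$ is large, and the inequalities hold with $B-1$ and $\Theta_0/4$. The first equation of (27) then gives (29). The last assertion follows in the same way from the absorbing ball. ∎

The next result concerns the original closed loops, without averaging.

**Theorem 2.** *Suppose that (4) and Assumption 2 hold, with the value of $k_1$ for the loop considered. There is $c>0$ such that each $\mu_0\in[\mu_1,\mu_{\max}]\setminus\{\mu^\star\}$ admits a field $\psi_\ell\in\mathcal F_1$ in which the following holds whenever $0<a\le c|\mu_0-\mu^\star|$.*

*(i) For the output-feedback law (5)–(6) and any $B_0>0$, there are $D_0,c'>0$ such that, for all sufficiently small $\varepsilon$ and $\Omega/\sqrt\delta$, every solution with*

$$\mu(t_0)=\mu_0,\qquad |r(t_0)|+|q(t_0)|\le B_0,\qquad D(t_0)\ge D_0$$

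*satisfies*

$$\sup_{t\ge t_0}D(t)\ge D(t_0)+c'\,\frac{\sqrt\delta}\Omega.$$

*In particular, the law is not semi-globally practically stable on any interval containing $\mu_0$.*

*(ii) For the velocity-assisted law (5), (24) and all sufficiently small $\varepsilon$, there is a nonempty open set of initial states from which $\liminf_{t\to\infty}D(t)/t>0$.*

*Proof.* Since $\Lambda$ is bounded, (26) provides $c>0$ such that $a\le c|\mu_0-\mu^\star|$ implies $\nu\le\nu_0$. Fix $\mu_0$ and $a$.

Write the original loop in the coordinates $(A,\phi,Y)$, with $\tilde r$ in place of $r$. For the output-feedback law, regard $p_2$ as an additive input to the $p_1$-equation. The vector field is periodic in $t/\varepsilon$ and has mean (27). It depends on $A$ only through $1/A$, smoothly up to $1/A=0$. Lemma 1 therefore applies uniformly over all large $A$.

By (29), there is $c_2>0$ such that, for small $\varepsilon$, a solution with $|Y|\le B$ and $A\ge A_0$ again has $|Y|\le B$ after time $T$, with $A$ increased by at least $c_2$. For the velocity-assisted law this step can be repeated forever. Since $|A-D|$ and $\dot A$ are bounded, (ii) follows.

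For the output-feedback law, the step is valid while $|p_2|$ stays below a fixed positive threshold. Since $p_2(t_0)=0$ and $|\dot\mu|=O(\Omega/\sqrt\delta)$, this lasts for a time of at least $c_3\sqrt\delta/\Omega$, with $c_3>0$. By the last assertion of Proposition 3 and Lemma 1, the initial states in (i) reach $|Y|\le B$ after a fixed time. During that time $A$ changes by a bounded amount, so $A\ge A_0$ afterwards if $D_0$ is large. The number of subsequent steps is at least a constant times $\sqrt\delta/\Omega$. This proves the excursion bound, which contradicts (1) as $\Omega\to0$. ∎

Let $a_c(\Delta)$ be the infimum of the gains $a$ for which (5)–(6) is semi-globally practically stable on $\mathcal M_\Delta$ for every $\psi\in\mathcal F_L$. Theorem 1(ii), together with Theorem 2(i) at $\mu_0=\mu^\star+\Delta$, determines its order.

**Theorem 3.** *Let $L\ge1$. Suppose that (4) holds and that Assumption 2 holds with $\mu_1=\mu^\star$ and $k_1=0$. Then there are $c,C>0$ such that*

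$$c\,\Delta\le a_c(\Delta)\le C\,\Delta\qquad\text{for all }0<\Delta\le\mu_{\max}-\mu^\star.$$

**Remark 2.** By (8), $\omega-v/\rho=(a/J)W(t/\varepsilon)H(q)-\tilde r/\rho$. At the target, the yaw rate thus oscillates with root mean square $a|H(0)|/(\sqrt2J)$, however small $\varepsilon$ is. With exact velocity measurements, this ripple can be made arbitrarily small without losing semi-global stability. Under the hypotheses of Theorem 3, the output-feedback law needs a ripple of order $\Delta$ to cover all of $\mathcal F_L$, and that order is enough.

**Remark 3.** The repulsion has a physical interpretation. A rapidly growing $\Gamma$ concentrates the steering near the peak of $q$, which the washout filter places shortly before the sensor is farthest from the source. The yaw inertia delays the resulting turn. When $\omega_0^2>\gamma\lambda$, the delay exceeds the lead, and the turn shifts the circle outward. If $k_1=0$ and $\omega_0^2\le\gamma\lambda$, then (28) is negative for every $Q$ and $H$. The washout condition is therefore exact for this construction.

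## 5. Numerical Example

We evaluate the conditions for the data of [9]. These are $J=0.06$, $d=0.12$, $\rho=0.15$, $v=0.8$, $\lambda=2$, $H(q)=3e^{q/30}$, and $\mathcal I=[0.03,1.4]$, so that $\gamma=2$ and $\mu^\star=0.64$.

For the output-feedback law, Assumption 2 holds for every $\mu_1\in(0.24,1.4]$. Theorem 3 therefore applies, and Theorem 2(i) covers every initial bias in $(0.24,1.4]$ except $\mu^\star$. The initial bias $0.05$ simulated in [9] lies in the range where (28) is negative. For the velocity-assisted gain $k=0.0015$, Assumption 2 holds with $\mu_1=0.25$, so Theorem 2(ii) covers small gyroscope offsets of either sign.

In terms of modified Bessel functions,

$$\frac{M_s(Q)}{M_c(Q)}=\frac{I_0(Q/15)+I_2(Q/15)}{I_0(Q/15)-I_2(Q/15)}.$$

At $Q=45$ this ratio is about $2.70$, which exceeds the output-feedback value $n(v/\rho)=128/55\approx2.33$. For $\mu_0=1.2$, formula (26) then gives the explicit field (12) with $\ell\approx328$. We have not evaluated $c$ or $C$, and we make no claim about the particular gain $a=0.2$ used in [9].

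## 6. Conclusion

The local theorem for output-feedback torque tuning becomes semi-global once the excitation gain is large enough, provided that the slope of the field stays away from zero at infinity. On the convex class $\mathcal F_L$, a gain proportional to the initial bias error suffices. For a slow washout filter and a fast-growing shaping function, this order cannot be improved. The mechanism responsible also makes the velocity-assisted law diverge at small gain under a measurement offset.

Three questions remain open: the best constants, whether a gain condition is needed when Assumption 2 fails, and whether the output-feedback loop with fixed $\Omega>0$ eventually returns from the excursions of Theorem 2(i).
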